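# Global minimization with few negative eigenvalues in the Lagrangian and a margin of convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study problems whose objective and inequality constraints are convex functions plus indefinite quadratic forms. Suppose that every nonnegative combination of the forms has at most $\kappa$ negative eigenvalues, even after their convex parts are divided by a margin $\sigma$. If $\sigma$ exceeds a threshold that depends only on $\kappa$, a branching algorithm solves the problem to tolerance $\varepsilon$ in feasibility and optimality. For normalized data it solves $(2\kappa/\varepsilon)^{O(\kappa)}$ convex programs, whatever the numbers of variables and constraints. As $\sigma$ grows, the exponent of $1/\varepsilon$ tends to $\kappa/2$, which is optimal for deterministic oracle algorithms.

In general, no piecewise convex relaxation built in advance achieves this exponent. For a family of separable constraints, as $\sigma$ grows, the best exponent of such relaxations tends to half the rate of an index coding problem. With convex subdomains it is half the length of the shortest real linear code, which can be $\Omega(n^{1/6})$ for $n$ variables while $\kappa\le 4$.

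**Key words:** deterministic global optimization, Augmented Lagrangians, Branch and Bound, negative eigenvalues, reformulation, index coding.

## 1 Introduction

Deterministic global optimization methods reduce a nonconvex problem to many convex ones. With second-order underestimators, such as those of the αBB method [1], branching on $k$ variables leads to about $\varepsilon^{-k/2}$ convex problems in the worst case. The value of $k$ therefore largely decides what can be solved.

Birgin, Floudas and Martínez [8] combined αBB with an Augmented Lagrangian method, in which one aggregated function is underestimated instead of each constraint. They found that the room for improvement lies in the subproblems, and identified the number of branched variables as a key factor. In a pooling problem, two auxiliary variables lowered this number from nine to five [8, Section 5.4]. Their work suggests two questions. Does it suffice to pay for the nonconvexity of the Lagrangian, rather than that of all the constraints together? And how much can be gained by reformulation?

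For one nonconvex quadratic function, the relevant parameter is its number of negative eigenvalues, as shown by Vavasis [23] (see also [19]). For several functions, low-rank and reduced-space methods [13, 15] need one small set of linear forms whose fixing makes all the functions convex. Other polynomial algorithms need a fixed number of quadratic constraints [7]. We know of no bound in terms of the inertia of the Lagrangian that allows many constraints with unrelated concave directions.

We answer both questions under a margin of convexity.

- If the Lagrangian has at most $\kappa$ negative eigenvalues, with a margin that depends only on $\kappa$, then branching on $\kappa$ directions at a time is enough (Theorem 1). The directions are learned from multipliers and change during the search. The limiting exponent $\kappa/2$ is optimal (Theorem 2).
- For separable constraints with one concave variable each and a large margin, we determine the exponent of the best reformulation. It is governed by index coding [2, 4] (Theorems 3 and 4).
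- On an explicit family, the algorithm solves $O(\varepsilon^{-3})$ convex programs in every dimension. Any relaxation by convex subdomains needs $\exp(\Omega(n^{1/6}))$ of them already for $\varepsilon=n^{-5}$ (Theorem 5).

The algorithm uses known ingredients: semidefinite relaxation with secant cuts along eigenvectors [22], and linearization of concave terms [21]. Its analysis uses a determinant potential, as in linear bandits [11], and is related in spirit to rounding by variance reduction [5]. Our lower bounds for relaxations start from the midpoint argument of [18]. Coloring bounds for piecewise linear approximation appear in [12], and recent piecewise relaxations of quadratic constraints in [6]. As far as we know, the link with index coding is new.

Section 2 presents the algorithm and Section 3 bounds its cost. Reformulations are studied in Section 4. Section 5 contains examples and Section 6 discusses the limits of the results.

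**Notation.** For symmetric matrices, $\langle A,C\rangle=\operatorname{tr}(AC)$ and $A[v]=v^TAv$. For a family $A_j$ and weights $\mu_j$, we write $A_\mu=\sum_j\mu_jA_j$. The subvector of $x$ with indices in $S$ is $x_S$. Unmarked norms are Euclidean.

## 2 The overall algorithm

Let $\Omega\subset\mathbb R^n$ be compact and convex, and consider

$$\text{Minimize } g_0(x)\ \text{ subject to }\ g_j(x)\le 0\ \ (j=1,\dots,m),\quad x\in\Omega. \tag{1}$$

An equality is written as two inequalities.

**Assumption 1.** There are $\sigma\ge1$, an integer $1\le\kappa\le n$, matrices $P_j,N_j\succeq0$ and continuous convex functions $\varphi_j$ such that

$$g_j(x)=\varphi_j(x)+\sigma P_j[x]-N_j[x],\qquad j=0,\dots,m,$$

and $P_\mu-N_\mu$ has at most $\kappa$ negative eigenvalues for every $\mu\ge0$.

For $\sigma=1$, this bounds the inertia of the quadratic part of the Lagrangian. For $P_j=0$, it is the classical hypothesis that all concave directions lie in one $\kappa$-dimensional subspace. Every $C^2$ problem satisfies it with $\kappa=n$. In αBB terms, the negative entries of a diagonal Hessian bound give $N_j$. The positive entries, which formula (12) of [8] discards, give $\sigma P_j$.

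Fix $\nu>0$ with $N_j[x]\le\nu$ on $\Omega$ for all $j$. We first treat the system

$$g_j(x)\le0\ \ (j=0,\dots,m),\qquad x\in\Omega. \tag{2}$$

An *$\varepsilon$-solution* is a point of $\Omega$ with $g_j(x)\le\varepsilon$ for all $j$.

For a pair $\xi=(x,X)$ with $X$ symmetric, put $\Sigma(\xi)=X-xx^T$. Let $\Delta\ge\max_\Omega\|x\|^2$, and let $R_0$ be the compact convex set defined by

$$x\in\Omega,\quad \Sigma(\xi)\succeq0,\quad \operatorname{tr}X\le\Delta,\quad \langle N_j,X\rangle\le\nu,\quad \varphi_j(x)+\langle\sigma P_j-N_j,X\rangle\le0\quad\text{for all } j.$$

A *node* is a compact convex set $R\subset R_0$. It *contains the solution* $x$ if $(x,xx^T)\in R$. Thus $R_0$ contains exactly the solutions of (2).

For $A\succeq0$, the *width* of a nonempty node is

$$w(A,R)=\max_{\xi\in R}\ \langle A,\Sigma(\xi)\rangle .$$

The objective is concave, so this is a convex program.

To restrict a node to $l\le a^Tx\le u$, we add the linear constraint

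$$X[a]-(l+u)a^Tx+lu\le0. \tag{3}$$

This keeps every solution with $l\le a^Tx\le u$, and it implies $\Sigma(\xi)[a]\le(u-l)^2/4$.

Given a parameter $\gamma\ge2$, define

$$K=\min\{k\in\mathbb N: 2^k>3(1+2\gamma k^2)^\kappa\},\qquad M=\big\lceil\sqrt{2\gamma\kappa K}\,\big\rceil,\qquad \varepsilon_\ell=\gamma^\ell\varepsilon .$$

Note that $K=O(\kappa\log(\gamma\kappa))$.

**Algorithm 2.1:** Search$(R,\ell)$

**Step 1.** *Discarding.* If $R=\emptyset$, return "empty".

**Step 2.** *Convexified problem.* If $\ell=0$, take any $\xi=(z,Z)\in R$ and solve the convex program

$$\min_{x\in\Omega}\ \max_j\ \{g_j(x)+N_j[x-z]\}. \tag{4}$$

If its value is at most $\varepsilon$, stop the whole search and output its minimizer. Otherwise return $(\mu,\xi)$, where $\mu$, a point of the unit simplex, is an optimal dual solution of (4).

**Step 3.** *Initialization.* Set the $n\times n$ matrices $H=C=0$.

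**Step 4.** *Domain reduction and splitting.* Let $u_1,\dots,u_\kappa$ be orthonormal eigenvectors for the $\kappa$ largest eigenvalues of $H^{1/2}CH^{1/2}$, and put $a_i=H^{1/2}u_i$. Compute the range of each $a_i^Tx$ on $R$ and split it into $M$ equal intervals. By (3), this defines $M^\kappa$ children of $R$.

**Step 5.** *Recursion.* Call Search$(R',\ell-1)$ on the children $R'$ until one returns a pair $(\mu,\xi)$. If none does, return "empty".

**Step 6.** *New directions.* Compute $w(N_\mu,R)$ and a maximizer $\xi'$. If $w(N_\mu,R)>\varepsilon_\ell$, return $(\mu,\xi')$. Otherwise set

$$H\leftarrow H+2N_\mu/\varepsilon_{\ell-1},\qquad C\leftarrow C+\Sigma(\xi),$$

and go to Step 4.

**Remarks.**

1. Problem (4) is solved over all of $\Omega$. Its multiplier therefore gives information about every ancestor of the node.
2. When Step 4 is repeated, the old children are abandoned. New directions replace the previous ones instead of being added to them.

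## 3 Number of convex programs needed for an ε-global minimum

We say that a point $\mu$ of the unit simplex is a *multiplier of $R$* if, for some $(z,Z)\in R$,

$$\sum_j\mu_jg_j(x)+N_\mu[x-z]>\varepsilon\quad\text{for all }x\in\Omega. \tag{5}$$

It is then a multiplier of every node that contains $R$.

**Lemma 1.** *If $A\succeq0$ and $(x,X),(z,Z)\in R$, then $A[x-z]\le4w(A,R)$. If (5) holds with $(z,Z)\in R$, then*

$$\langle N_\mu,\Sigma(z,Z)\rangle>\varepsilon\qquad\text{and}\qquad\sigma\,w(P_\mu,R)\le5\,w(N_\mu,R).$$

*Proof.* At the midpoint of $(x,X)$ and $(z,Z)$, the matrix $\Sigma$ equals

$$\tfrac12\Sigma(x,X)+\tfrac12\Sigma(z,Z)+\tfrac14(x-z)(x-z)^T.$$

This proves the first claim.

The last constraint of $R_0$ reads $g_j(x)+\langle\sigma P_j-N_j,\Sigma(\xi)\rangle\le0$. Combining it with (5), we get, for every $\xi=(x,X)\in R$,

$$\sigma\langle P_\mu,\Sigma(\xi)\rangle+\varepsilon<\langle N_\mu,\Sigma(\xi)\rangle+N_\mu[x-z].$$

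Taking $\xi=(z,Z)$ gives the second claim. The right-hand side is at most $5w(N_\mu,R)$, which gives the third. □

For $H,C\succeq0$, let $D(H,C)=\det(I+HC)$.

**Lemma 2.** *Let $H,C,H',C'\succeq0$. Let $u_1,\dots,u_\kappa$ be as in Step 4. Assume that the remaining eigenvalues of $H^{1/2}CH^{1/2}$ are at most $1$ and that $\sum_iC'[H^{1/2}u_i]\le1$. Then*

$$D(H+H',C+C')\ge\big(1+\tfrac12\langle H',C'\rangle\big)D(H,C).$$

*Proof.* We use twice the inequality $\det(A+E)\ge(1+\langle A^{-1},E\rangle)\det A$, valid for $A\succ0$ and $E\succeq0$.

Let $\Pi$ be the projector onto the orthogonal complement of the $u_i$, and put $t=\langle\Pi,H^{1/2}C'H^{1/2}\rangle$. Since $(I+H^{1/2}CH^{1/2})^{-1}\succeq\Pi/2$,

$$D(H,C+C')\ge(1+t/2)\,D(H,C).$$

Next, $\langle H,C'\rangle\le1+t$, so $I+C'^{1/2}HC'^{1/2}\preceq(2+t)I$. Hence

$$D(H+H',C')\ge\Big(1+\frac{\langle H',C'\rangle}{2+t}\Big)D(H,C').$$

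Finally, for $H\succ0$,

$$\frac{D(H,C+C')}{D(H,C')}=\det\big(I+C^{1/2}(H^{-1}+C')^{-1}C^{1/2}\big).$$

So this ratio is nondecreasing in $H$ for the semidefinite order. By continuity, this remains true for $H\succeq0$. Therefore

$$D(H+H',C+C')\ge\frac{D(H+H',C')}{D(H,C')}\,D(H,C+C')\ge\frac{2+t+\langle H',C'\rangle}{2}\,D(H,C).\qquad\square$$

**Lemma 3.** *Let Assumption 1 hold with $\sigma\ge10\gamma K^2$. A call Search$(R,\ell)$ executes Step 4 at most $K$ times, and ends in one of three ways:*

*(i) an $\varepsilon$-solution is output;*

*(ii) "empty" is returned, and $R$ contains no solution;*

*(iii) a pair $(\mu,\xi)$ is returned, where $\mu$ is a multiplier of $R$, $\xi\in R$ and $\langle N_\mu,\Sigma(\xi)\rangle>\varepsilon_\ell$.*

*Proof.* We use induction on $\ell$. For $\ell=0$, the claim follows from the minimax theorem and Lemma 1. For $\ell\ge1$, every solution in $R$ lies in a child, so each way of ending has the stated property. It remains to show that $H$ and $C$ cannot be updated $K$ times.

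Suppose that $k\le K$ updates have been made, with pairs $(\mu^i,\xi^i)$. Then

$$H=\frac2{\varepsilon_{\ell-1}}\sum_{i=1}^kN_{\mu^i},\qquad C=\sum_{i=1}^k\Sigma(\xi^i),\qquad\text{and we put}\quad G=\frac2{\varepsilon_{\ell-1}}\sum_{i=1}^kP_{\mu^i}.$$

Each $\mu^i$ is a multiplier of $R$ with $w(N_{\mu^i},R)\le\gamma\varepsilon_{\ell-1}$. By Lemma 1,

$$w(H,R)\le2\gamma K,\qquad\langle H,C\rangle\le2\gamma K^2,\qquad\langle G,C\rangle\le10\gamma K^2/\sigma\le1. \tag{6}$$

By Assumption 1, $H\preceq G+E$ for some $E\succeq0$ of rank at most $\kappa$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $C^{1/2}HC^{1/2}$. They are also those of $H^{1/2}CH^{1/2}$. By Weyl's inequality, $\lambda_{\kappa+i}$ is at most the $i$-th eigenvalue of $C^{1/2}GC^{1/2}$. Thus

$$\sum_{i>\kappa}\lambda_i\le1\qquad\text{and}\qquad D(H,C)=\prod_i(1+\lambda_i)\le3(1+2\gamma K^2)^\kappa. \tag{7}$$

Now suppose that $k<K$ and that another update follows, with increments $H'$ and $C'$. Since $a_ia_i^T\preceq H$, Lemma 1 and (6) bound the squared length of the range of $a_i^Tx$ by $8\gamma K$. The matrix $C'$ comes from a child. By (3),

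$$C'[a_i]\le\frac{8\gamma K}{4M^2}\le\frac1\kappa .$$

Moreover, $\langle H',C'\rangle>2$ by (iii) for that child. So Lemma 2 applies, and the update at least doubles $D(H,C)$.

Initially $D(H,C)=1$. After $K$ updates we would have $D(H,C)\ge2^K$, which contradicts (7). □

**Theorem 1.** *Let Assumption 1 hold with $\sigma\ge10\gamma K^2$, and let $0<\varepsilon\le\nu$. Put*

$$b=KM^\kappa,\qquad\theta=\frac{\log b}{\log\gamma},\qquad\ell=\lceil\log_\gamma(\nu/\varepsilon)\rceil .$$

*Then Search$(R_0,\ell)$ finds an $\varepsilon$-solution of (2), or proves that (2) has no solution, after solving at most*

$$8\kappa Kb\,(\nu/\varepsilon)^{\theta}$$

*convex programs. In particular:*

*(a) a margin $\sigma\ge c_0\kappa^3\log^2(2\kappa)$, where $c_0$ is an absolute constant, gives $(2\kappa\nu/\varepsilon)^{O(\kappa)}$ programs;*

*(b) for every $\delta>0$, a margin $\sigma\ge\sigma_0(\kappa,\delta)$ gives at most $c(\kappa,\delta)(\nu/\varepsilon)^{\kappa/2+\delta}$ programs.*

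*None of these constants depends on $n$, $m$ or $\Omega$.*

*Proof.* On $R_0$ we have $\langle N_\mu,\Sigma(\xi)\rangle\le\nu\le\varepsilon_\ell$, so outcome (iii) of Lemma 3 is impossible at the root.

Each call makes at most $b$ recursive calls. Hence there are at most $2b^\ell\le2b(\nu/\varepsilon)^\theta$ calls. Each of them solves at most $1+K(2\kappa+1)\le4\kappa K$ convex programs of its own.

For (a), take $\gamma=2\kappa$. Then $K=O(\kappa\log(2\kappa))$ and $b=(2\kappa)^{O(\kappa)}$. For (b), fix $\kappa$ and let $\gamma\to\infty$. Then $K=O(\log\gamma)$, so $\theta\to\kappa/2$. □

**Corollary 1.** *Under the hypotheses of Theorem 1, let an interval of length $\omega\ge\varepsilon$ containing $g_0(\Omega)$ be given, and let $f^*$ be the optimal value of (1). Then $1+\lceil\log_2(\omega/\varepsilon)\rceil$ runs of the algorithm prove that (1) is infeasible, or find $x\in\Omega$ with*

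$$g_0(x)\le f^*+2\varepsilon,\qquad g_j(x)\le\varepsilon\quad(j\ge1).$$

*Proof.* Replacing $g_0$ by $g_0-\tau$ preserves Assumption 1. A run then proves $f^*>\tau$, or finds an $\varepsilon$-feasible point with $g_0\le\tau+\varepsilon$. Run once at the upper end of the interval, and then bisect on $\tau$. □

**Remark.** Corollary 1 also solves the subproblems of [8]. The Augmented Lagrangian of (1) is

$$g_0(x)+\Phi(g_1(x),\dots,g_m(x)),\qquad\Phi(y)=\frac\rho2\sum_j\max\{0,y_j+\mu_j/\rho\}^2 .$$

Its minimization is equivalent to minimizing $g_0(x)+\Phi(y)$ subject to $g_j(x)\le y_j$, with $y$ in a box that contains all the constraint values. Padding the matrices with zeros shows that $\kappa$, $\sigma$ and $\nu$ are unchanged. If $\Lambda$ is a Lipschitz constant of $\Phi$ on the box for the maximum norm, the tolerance $\varepsilon/(2+\Lambda)$ yields an $\varepsilon$-global minimizer of the subproblem.

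The next result uses a resisting oracle, in the manner of [20].

**Theorem 2.** *Let $Q_1,\dots,Q_m$ be symmetric, and let $Q_\mu$ have $k\ge1$ negative eigenvalues for some $\mu\ge0$. There is a polytope $\Gamma$, independent of $\varepsilon$, with the following property. Consider the systems*

$$Q_j[x]-y_j\le0\ \ (j=1,\dots,m),\qquad(x,y)\in\Omega,$$

*where the compact convex set $\Omega\subset\Gamma$ is given by a separation oracle. A deterministic algorithm that always finds an $\varepsilon$-solution or correctly declares infeasibility makes at least $(8\varepsilon)^{-k/2}$ oracle calls on some $\Omega$.*

*Proof.* Normalize $\sum_j\mu_j=1$. On some $k$-dimensional subspace, $|x|^2=-Q_\mu[x]$ defines a Euclidean norm. Let $\Gamma_0$ be a unit cube for this norm. Let $\Gamma=\Gamma_0\times Y$, where the box $Y$ contains $Q(x)=(Q_j[x])_j$ for all $x\in\Gamma_0$. The set

$$\Omega_0=\{(x,y)\in\Gamma:\ |x|^2+\mu^Ty+2\varepsilon\le0\}$$

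contains no $\varepsilon$-solution, so on $\Omega_0$ the algorithm must declare infeasibility.

Answer a query outside $\Gamma$ with a violated constraint of $\Gamma$. Answer a query $(z,y)\in\Gamma\setminus\Omega_0$ with the linearization of the displayed inequality at that point. At $(a,Q(a))$, with $a\in\Gamma_0$, this linearization has the value $2\varepsilon-|a-z|^2$.

A grid of spacing $\sqrt{8\varepsilon}$ starting at a vertex of $\Gamma_0$ has at least $(8\varepsilon)^{-k/2}$ points $a$. Each answer excludes $(a,Q(a))$ for at most one of them. If some $a$ is never excluded, all the answers are also valid for $\operatorname{conv}(\Omega_0\cup\{(a,Q(a))\})$, whose system is feasible. □

Hence the exponent $\kappa/2$ is optimal for every family of forms whose Lagrangian attains $\kappa$ negative eigenvalues. This includes all the families of the next section.

## 4 Reformulation of the constraints

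A *pattern* is a nonempty list of pairs $(i_j,S_j)$, $j=1,\dots,m$, with $i_j\in\{1,\dots,n\}$ and $S_j\subset\{1,\dots,n\}\setminus\{i_j\}$. On $B=[0,1]^n$, for $\sigma\ge1$, define

$$q_j(x)=\sigma\|x_{S_j}\|^2-x_{i_j}^2,\qquad E_\varepsilon=\{(x,y)\in B\times\mathbb R^m:\ q_j(x)\le y_j+\varepsilon\text{ for all }j\}.$$

An *$\varepsilon$-relaxation* is a finite family of convex sets, called pieces, whose union lies between $E_0$ and $E_\varepsilon$. Let $\mathcal N(\sigma,\varepsilon)$ be the least number of pieces.

Projections preserve convexity, so this definition allows any number of auxiliary continuous variables. In particular, a mixed-binary convex relaxation of accuracy $\varepsilon$ needs at least $\log_2\mathcal N(\sigma,\varepsilon)$ binary variables.

We attach three numbers to the pattern. All are standard in index coding [2, 4], where receiver $j$ knows $x_{S_j}$ and wants to learn $x_{i_j}$ from a common broadcast.

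- A *chain* is a sequence of pairs $j_1,\dots,j_k$ with distinct variables $i_{j_s}$, such that $i_{j_t}\notin S_{j_s}$ whenever $s<t$. Let $\kappa$ be the greatest length of a chain.
- A *code* with $a\ge2$ letters and $c$ colors is a map $\chi:\{0,\dots,a-1\}^n\to\{1,\dots,c\}$ such that, for each $j$, $\chi(v)$ and $v_{S_j}$ determine $v_{i_j}$. The *broadcast rate* $\beta$ is the infimum of $\log c/\log a$ over all codes.
- Let $r$ be the least codimension of a subspace of $\mathbb R^n$ on which, for each $j$, $v_{S_j}=0$ implies $v_{i_j}=0$. This is the length of the shortest real linear code.

**Lemma 4.** *For every $\sigma\ge1$, the greatest number of negative eigenvalues of $\sum_j\mu_j\nabla^2q_j$, over $\mu\ge0$, is $\kappa$. Moreover, $\kappa\le\beta$.*

*Proof.* The matrix is diagonal. Let $I$ be a nonempty set of indices of negative entries. Some pair has $i_j\in I$ and $S_j\cap I=\emptyset$, since otherwise every $q_j$ would contribute a nonnegative amount to the sum of these entries. Removing $i_j$ from $I$ and repeating gives a chain of length $|I|$. Conversely, rapidly decreasing weights along a chain make all its entries negative.

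If the letters outside a chain are fixed, the color determines the letters of the chain one after another. Hence $c\ge a^\kappa$. □

Applying Lemma 4 with $\sigma=1$ shows that the constraints $q_j(x)-y_j\le0$ satisfy Assumption 1 with this $\kappa$, with margin $\sigma$, and with $\nu=1$.

Call $X\subset B$ an *$\varepsilon$-region* if

$$q_j(x-x')\ge-4\varepsilon\qquad\text{for all }x,x'\in X\text{ and all }j. \tag{8}$$

We have the identity

$$q_j\big(\tfrac{x+x'}2\big)=\tfrac12q_j(x)+\tfrac12q_j(x')-\tfrac14q_j(x-x').$$

So the points $x$ for which $(x,q(x))$ lies in a given piece form an $\varepsilon$-region. The same holds for any convex subdomain on which every $q_j$ has a convex underestimator with maximum separation at most $\varepsilon$.

**Theorem 3.** *Fix a pattern and let $0<\varepsilon<1$.*

*(a) For every $\sigma\ge1$, $\mathcal N(\sigma,\varepsilon)\ge(9\varepsilon)^{-\beta/2}$.*

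*(b) If there is a code with $a\ge3$ letters and $c$ colors, and $\sigma\ge(n+1)^2a^2$, then*

$$\mathcal N(\sigma,\varepsilon)\le(n+1)c\,\varepsilon^{-\beta'/2},\qquad\beta'=\frac{\log((n+1)c)}{\log(a-1)}.$$

*(c) For every $\delta>0$ and all large enough $\sigma$, $\mathcal N(\sigma,\varepsilon)=O(\varepsilon^{-\beta/2-\delta})$.*

*Proof.* (a) We may assume $\varepsilon\le1/9$. Take the grid of spacing $3\sqrt\varepsilon$ in $B$. It has $a\ge\max\{2,(9\varepsilon)^{-1/2}\}$ points per axis. Color each grid point $x$ by a piece that contains $(x,q(x))$. Two grid points that agree on $S_j$ and differ at $i_j$ violate (8), so their colors differ. The coloring is therefore a code, and it has at least $a^\beta$ colors.

(b) Put $h_t=(a-1)^{-t}$, and let $T$ be the least integer with $h_T^2\le\varepsilon$. At each level $t=1,\dots,T$, consider the $n+1$ shifted grids

$$h_t\Big(\mathbb Z+\frac s{n+1}\Big),\qquad s=0,\dots,n,$$

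as in [10]. A real number is closer than $h_t/(2n+2)$ to at most one of them. Hence each $x\in B$ has a shift $s_t$ whose grid is at distance at least $h_t/(2n+2)$ from all its coordinates. Let $v^t(x)$ be the word with letters

$$\Big\lfloor\frac{x_k}{h_t}-\frac{s_t}{n+1}\Big\rfloor\bmod a,\qquad k=1,\dots,n.$$

The *label* of $x$ is $(s_t,\chi(v^t(x)))_{t\le T}$. There are at most $((n+1)c)^T\le(n+1)c\,\varepsilon^{-\beta'/2}$ labels.

Let $x$ and $x'$ have the same label, put $d=x-x'$, and fix a pair $(i,S)$. We claim that, for $0\le t\le T$,

$$\|d_S\|<\frac{h_t}{n+1}\quad\text{implies}\quad|d_i|\le h_t .$$

This is clear for $t=0$. For $t\ge1$, the hypothesis puts $x_k$ and $x'_k$ in the same cell of level $t$ for each $k\in S$. By the code property, the cell numbers of $x_i$ and $x'_i$ are congruent modulo $a$. If they were different, then $|d_i|>(a-1)h_t=h_{t-1}$, contradicting the claim for $t-1$. So they are equal, and the claim follows.

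Let $t\le T$ be the last level at which the hypothesis holds, with $t=0$ if there is none. If $t=T$, then $d_i^2\le\varepsilon$. Otherwise

$$|d_i|\le h_t=(a-1)h_{t+1}\le(n+1)a\|d_S\|.$$

In both cases $q_j(d)\ge-\varepsilon$ for the corresponding $j$.

For each label, take as a piece the convex hull of the points $(x,y)\in E_0$ such that $x$ has that label. These pieces cover $E_0$. A convex combination $(\bar x,\bar y)=\sum_k\lambda_k(x^k,y^k)$ of such points satisfies

$$\bar y_j\ge\sum_k\lambda_kq_j(x^k)=q_j(\bar x)+\tfrac12\sum_{k,l}\lambda_k\lambda_l\,q_j(x^k-x^l)\ge q_j(\bar x)-\varepsilon .$$

So every piece lies in $E_\varepsilon$.

(c) Applying a code to $k$ words at once gives a code with $a^k$ letters and $c^k$ colors. For these codes, $\beta'\to\log c/\log a$ as $k\to\infty$. □

The regions in this proof are unions of more and more small boxes. The next theorem shows what is lost by using simpler regions.

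**Theorem 4.** *Fix a pattern and $\sigma\ge1$, and let $\varepsilon\to0$.*

*(a) Every cover of $B$ by convex $\varepsilon$-regions has $\Omega(\varepsilon^{-r/2})$ members.*

*(b) Let $\mathcal X$ be a family of sets, independent of $\varepsilon$, that is definable in an o-minimal structure over the real field. Every cover of $B$ by $\varepsilon$-regions from $\mathcal X$ has at least $\varepsilon^{-r/2+o(1)}$ members.*

*(c) If $\sigma$ is large enough, αBB underestimators on $O(\varepsilon^{-r/2})$ polytopes give an $\varepsilon$-relaxation.*

Part (b) applies to the sets $\{x\in B: l\le\psi(x)\le u\}$, for any fixed list $\psi$ of auxiliary variables built from arithmetic operations, exponentials, logarithms and restricted analytic functions. It thus covers reformulations of the kind used in [8].

*Proof.* (a) For $\eta>0$, let $r(\eta)$ be the least codimension of a subspace on which $q_j(v)\ge-\eta^2\|v\|^2$ for all $j$. By compactness of the Grassmannians, $r(\eta)\ge r$ for small $\eta$. So it suffices to prove that a convex $\varepsilon$-region $X$ satisfies

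$$\operatorname{vol}X\le(4n^3\varepsilon/\eta^2)^{s/2}\qquad\text{for every integer }0\le s\le r(\eta). \tag{9}$$

We may assume that $X$ is closed and has positive volume. By John's theorem, it contains an ellipsoid whose dilation by $n$ contains $X$. Consider the span of the axes with semi-length at least $\sqrt\varepsilon/\eta$. By (8), $q_j(v)\ge-\eta^2\|v\|^2$ on this span.

Hence there are $s$ orthonormal directions in which $X$ has width at most $2n\sqrt\varepsilon/\eta$. By the Cauchy–Binet formula, their matrix has an $s\times s$ minor of modulus at least $n^{-s/2}$. Integrating first over the corresponding $s$ coordinates gives (9).

(b) We use two facts from tame geometry. First, the Hausdorff limits of a bounded definable family of compact sets form a definable family [16]. Second, in a bounded definable family, each member of dimension at most $d$ is covered by $c_1\tau^{-d}$ balls of radius $\tau\in(0,1)$, where $c_1\ge1$ depends only on the family [24, Chapter 5].

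Let $\mathcal Z$ consist of the nonempty intersections of the closed unit ball with translated and rescaled closures of members of $\mathcal X$. Take $d=n-r$, and let $c_1$ be the constant for the limits of $\mathcal Z$. Fix $\tau<1/2$.

We claim that, for some $\eta>0$, every $Z\in\mathcal Z$ with all $q_j\ge-\eta$ on $Z-Z$ is covered by $c_1\tau^{-d}$ balls of radius $2\tau$. Otherwise, a subsequence of counterexamples with $\eta\to0$ converges to a set $Z^*$ with all $q_j\ge0$ on $Z^*-Z^*$. Then all $q_j\ge0$ on the tangent spaces of the $C^1$ cells of $Z^*$, so $\dim Z^*\le d$. Cover $Z^*$ by $c_1\tau^{-d}$ balls of radius $\tau$. The doubled balls eventually cover the counterexamples, a contradiction.

Let $X\in\mathcal X$ be an $\varepsilon$-region. If $4\varepsilon/\rho^2\le\eta$, its part in any ball of radius $\rho$ is covered by $c_1\tau^{-d}$ balls of radius $2\tau\rho$. Iterate from radius $\sqrt n$ down to a radius of order $\sqrt\varepsilon$. This covers $X$ by $O(\varepsilon^{-d/2-\delta})$ balls, where

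$$\delta=\frac{\log(2^dc_1)}{2\log(1/(2\tau))}.$$

So $\operatorname{vol}X=O(\varepsilon^{r/2-\delta})$, uniformly in $X$. Finally, $\delta\to0$ as $\tau\to0$.

(c) Let the kernel of the $r\times n$ matrix $W$ attain the minimum in the definition of $r$. Each $v_{i_j}$ is a linear function of $Wv$ and $v_{S_j}$. So, for some $\alpha>0$ and all $j$,

$$v_{i_j}^2\le\alpha\big(\|Wv\|^2+\|v_{S_j}\|^2\big).$$

For $\sigma\ge\alpha$, every $q_j(x)+\alpha\|Wx\|^2$ is convex. Put $z=Wx$ and cover $WB$ by boxes $[l,u]$ of side $2\sqrt{\varepsilon/(\alpha r)}$. On the preimage of such a box, the underestimator $q_j(x)-\alpha\sum_k(u_k-z_k)(z_k-l_k)$ is convex and has maximum separation at most $\varepsilon$. □

Comparing Theorems 3(a) and 4(c), and using Lemma 4, we obtain $\kappa\le\beta\le r$.

## 5 Examples

### 5.1 Five variables, four exponents

Let $q_j(x)=\sigma(x_{j-1}^2+x_{j+1}^2)-x_j^2$, with indices modulo 5. Chains are independent sets of the pentagon, so $\kappa=2$. It is proved in [9] that $\beta=5/2$. Hence $r\ge3$, and the subspace $x_1+x_2=x_3+x_4=x_5=0$ shows that $r=3$. A box that is an $\varepsilon$-region has all five sides at most $2\sqrt\varepsilon$. Table 1 collects the resulting exponents.

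| Method | Exponent of $1/\varepsilon$ |
|---|---|
| Relaxation on boxes in the original variables | $5/2$ |
| Relaxation on convex subdomains, or on boxes in fixed auxiliary variables | $3/2$ |
| Best piecewise convex relaxation | $5/4$ |
| Algorithm 2.1 | $1$ |

Table 1: Optimal exponents for the pentagon in the limit of large $\sigma$.

### 5.2 An exponential gap

Let $p$ be prime. Index the variables by the $n=p^3+p^2+p+1$ points of the three-dimensional projective space over $\mathbb F_p$. For each plane $\pi$ and each point $i\notin\pi$, include the pair $(i,S)$, where $S$ consists of the other points outside $\pi$. There are at most $n^2$ pairs.

As in [17], we exploit the dependence of linear codes on the field. The spectral estimate below is the one used for sign rank in [3, 14].

**Theorem 5.** *For these patterns $\kappa\le4$ and $r\ge\lfloor\sqrt p\rfloor$. Moreover, for $0<\varepsilon<1$:*

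*(a) If $\sigma$ exceeds an absolute constant, then, for every compact convex $\Omega\subset B\times\mathbb R^m$, Algorithm 2.1 finds a point of $\Omega\cap E_\varepsilon$ or proves that $\Omega\cap E_0=\emptyset$. It solves $O(\varepsilon^{-3})$ convex programs, uniformly in $n$.*

*(b) If $\sigma\ge4n^5$, then $\mathcal N(\sigma,\varepsilon)\le n^7\varepsilon^{-3}$.*

*(c) For every $\sigma\ge1$, a cover of $B$ by convex $\varepsilon$-regions has at least $(16n^4\varepsilon)^{-\lfloor\sqrt p\rfloor/2}$ members.*

*Proof.* Choose a representative $\omega_i\in\mathbb F_p^4$ of each point. Use the field with $a=p^4$ elements as the alphabet, and put $\chi(v)=\sum_iv_i\omega_i$. Apply the equation of a plane $\pi$ to $\chi(v)$. The result is a linear form in $v$ whose support is exactly the complement of $\pi$. So $\chi$ is a code with $a^4$ colors, and $\kappa\le\beta\le4$.

Part (a) now follows from Theorem 1(b). Part (b) follows from Theorem 3(b), because $n+1\le a\le n^{4/3}$ and $a^5\le(a-1)^6$.

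For the remaining claims, put $\eta=1/(2\sqrt n)$. Let $V$ be a subspace of codimension $s$ on which all $q_j(v)\ge-\eta^2\|v\|^2$. For the pair given by $(\pi,i)$,

$$|v_i|\le\sqrt\sigma\,\|v_S\|+\eta\|v\|\qquad(v\in V).$$

By the Hahn–Banach theorem, the $i$-th unit vector is the sum of a vector $z^{\pi,i}\in V^\perp$, a vector supported on $S$, and a vector of norm at most $\eta$. Thus $|z_i^{\pi,i}|\ge1-\eta$, and $|z_l^{\pi,i}|\le\eta$ for $l\in\pi$. The $n\times n$ matrix

$$Z_{\pi l}=\sum_{i\notin\pi}(z_l^{\pi,i})^2-\tfrac12$$

is therefore negative when $l\in\pi$ and positive otherwise. Its rows lie in the span of the all-ones vector and the entrywise products of pairs from a basis of $V^\perp$. So

$$\operatorname{rank}Z\le1+s(s+1)/2\le(s+1)^2.$$

We now use the following theorem of [14]. If a real $n\times n$ matrix $F$ has no zero entry and has spectral norm $\|F\|$, then every matrix with the same signs has rank at least $n\min|F_{\pi l}|/\|F\|$.

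Let $A$ be the plane–point incidence matrix, $J$ the all-ones matrix, and $h=p^2+p+1$. All row and column sums of $A$ equal $h$, and $AA^T=p^2I+(p+1)J$. Hence $F=(h/n)J-A$ has spectral norm $p$. It has the signs of $Z$, and its entries have modulus at least $h/n$. Therefore $(s+1)^2\ge h/p>p$, which gives $r(\eta)\ge\lfloor\sqrt p\rfloor$.

Part (c) follows from (9). Finally, for large $\sigma$, all $q_j\ge0$ on a subspace of codimension $r$, by the proof of Theorem 4(c). The bound just proved holds for every $\sigma$, so $r\ge\lfloor\sqrt p\rfloor$. □

In this example, at least $\lfloor\sqrt p\rfloor$ linear forms must be fixed before all the constraints become convex. So Theorem 1 does not follow from the low-rank results by a linear change of variables.

## 6 Final remarks

Under a margin that depends only on $\kappa$, the number of convex programs needed for (1) is controlled by the inertia of the Lagrangian. This supports the decision in [8] to work with an aggregated function and with subdomains that change during the computation. Tighter underestimators alone cannot give the same result, since Theorem 5(c) applies even to convex envelopes.

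The results have several limits. Theorem 1 counts convex programs, assumed to be solved exactly, and most of them contain a semidefinite constraint. We have not analyzed bit complexity, and the output is only $\varepsilon$-feasible. The constants are large: for $\kappa=1$ and $\gamma=2$, the proof requires $\sigma\ge2420$. The lower bounds of Sections 4 and 5 concern relaxations of the whole box, and not the pruned tree of a particular instance.

The main open question is whether the margin can be removed. We do not know whether Assumption 1, with $\sigma=1$ and fixed $\kappa$, already gives a number of convex programs that is polynomial in $n$, $m$ and $\nu/\varepsilon$.
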